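# A Short Convergence Proof for the Group Lasso MM Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sphered group lasso can be solved by a majorize-minimize (MM) algorithm that works with one auxiliary variable per group and reweights its surrogate optimally at every iteration. The existing proof of global convergence studies the fixed points of the resulting map and relies on an explicit description of the optimal weights. This article gives a one-page, self-contained proof that needs neither. Because the optimal weights do at least as well as any others, we may analyze a convenient choice in their place. A single inequality then gives descent, boundedness and convergence, together with an explicit $\mathcal O(1/t)$ rate. A separate argument shows that the uniqueness hypothesis of the original theorem can be dropped and that the iterates always converge linearly.

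*Keywords:* group lasso, global convergence, convergence rate, majorization-minimization (MM)

## 1 Introduction

The purpose of the group lasso (Yuan and Lin, 2006) is to fit a regression model in which predictors enter or leave in prespecified groups. It is a natural tool when, for instance, several columns encode one categorical variable or one nonlinear effect.

To set up the problem, let $\boldsymbol y\in\mathbb R^n$ be the response and let $\mathbf Z_j\in\mathbb R^{n\times p_j}$, $j=1,\dots,J$, hold the features of the $J$ groups. Following Simon and Tibshirani (2012), the groups are *sphered*, meaning that $\mathbf Z_j^\top\mathbf Z_j=\mathbf I_{p_j}$. For $\lambda>0$, the group lasso minimizes

$$
f(\boldsymbol\theta):=\frac1{2n}\Big\|\boldsymbol y-\sum_{j}\mathbf Z_j\boldsymbol\theta_j\Big\|^2+\lambda\sum_{j}\sqrt{p_j}\,\|\boldsymbol\theta_j\|,\tag{1}
$$

where a norm without a subscript is Euclidean.

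The usual solver for (1) is block coordinate descent (Breheny and Huang, 2015). The article *A Fast MM Algorithm for Group Lasso*, cited below as FMM, proposes instead an MM algorithm (Hunter and Lange, 2004) whose surrogate depends on adaptively chosen weights. Its main result (FMM, Theorem 3.2) is that the iterates converge to the minimizer of an auxiliary objective whenever that minimizer is unique. The proof, adapted from Zhou et al. (2019), is the only one known to us.

Several general convergence theorems for MM algorithms are also available. That of Razaviyayn et al. (2013, Theorem 1) assumes a jointly continuous surrogate, while the rates of Mairal (2013, Proposition 2.2) assume that the approximation error has a uniformly Lipschitz gradient. Neither applies as stated, because the optimally weighted surrogate can have a pole on the boundary of the feasible set.

In this paper, we prove the theorem of FMM from the definition of the algorithm alone. We show that every iteration satisfies

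$$
g(\boldsymbol\gamma^{(t+1)})\le g(\boldsymbol\gamma)+\|\boldsymbol y\|^2\,\|\boldsymbol\gamma-\boldsymbol\gamma^{(t)}\|_1^2\quad\text{for every feasible }\boldsymbol\gamma,
$$

where $g$ is the auxiliary objective. The theorem follows by taking $\boldsymbol\gamma$ on the segment from $\boldsymbol\gamma^{(t)}$ to the minimizer. This last step is due to Nesterov (2013) and was carried over to MM algorithms by Mairal (2013), whose analysis is the closest to ours. Comparing a greedily selected surrogate with its competitors is also a known device; see Razaviyayn et al. (2013, Theorem 3). Our contribution is an elementary two-sided bound on the FMM surrogate, and a choice of competing weights, that make these ideas applicable.

Section 2 recalls the algorithm. Section 3 states our results, and Section 4 compares the new proof with the original. Section 5 concludes. The entire proof of the convergence theorem is in supplementary Section A; Sections B and C contain only extensions.

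## 2 Auxiliary MM Algorithm

In this section, we collect the definitions from FMM. Put $\alpha_j:=n\lambda\sqrt{p_j}$ and, for $\boldsymbol\gamma$ in the non-negative orthant $\mathbb R_+^J$, define

$$
\mathbf G(\boldsymbol\gamma):=\Big(\mathbf I+\sum_j\gamma_j\mathbf Z_j\mathbf Z_j^\top\Big)^{-1},\qquad g(\boldsymbol\gamma):=\boldsymbol y^\top\mathbf G(\boldsymbol\gamma)\boldsymbol y+\sum_j\alpha_j^2\gamma_j.\tag{2}
$$

The *auxiliary problem* is

$$
g^*:=\min_{\boldsymbol\gamma\in\mathbb R_+^J}g(\boldsymbol\gamma).\tag{3}
$$

The minimum is attained, since $g$ is continuous and

$$
g(\boldsymbol\gamma)\ge a\|\boldsymbol\gamma\|_1,\qquad a:=\min_j\alpha_j^2>0.\tag{4}
$$

Given a current point $\widetilde{\boldsymbol\gamma}\in\mathbb R_+^J$, write $\boldsymbol r:=\mathbf G(\widetilde{\boldsymbol\gamma})\boldsymbol y$ and $\tau_j:=\|\mathbf Z_j^\top\boldsymbol r\|$. Each $\boldsymbol w$ in the simplex $\Delta:=\{\boldsymbol w\in\mathbb R_+^J:\sum_jw_j=1\}$ determines a surrogate

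$$
h_{\boldsymbol w}(\boldsymbol\gamma,\widetilde{\boldsymbol\gamma}):=\sum_j\left[\frac{(\widetilde\gamma_j+w_j)^2\tau_j^2}{\gamma_j+w_j}+w_j\big(\|\boldsymbol r\|^2-\tau_j^2\big)+\alpha_j^2\gamma_j\right].\tag{5}
$$

Zero weights are allowed, with the conventions $0/0=0$ and $c/0=\infty$ for $c>0$. The surrogate is separable, and its minimizer over $\mathbb R_+^J$ is

$$
\gamma_j=\big[(\widetilde\gamma_j+w_j)\tau_j/\alpha_j-w_j\big]_+,\qquad j=1,\dots,J,\tag{6}
$$

where $[x]_+:=\max(x,0)$.

The MM map $\widehat M$ applies (6) with weights $\widehat{\boldsymbol w}$ that minimize $\min_{\boldsymbol\gamma}h_{\boldsymbol w}(\boldsymbol\gamma,\widetilde{\boldsymbol\gamma})$ over $\Delta$. In other words, the update $\boldsymbol\gamma^{(t+1)}=\widehat M(\boldsymbol\gamma^{(t)})$ is a joint minimization:

$$
h_{\widehat{\boldsymbol w}}(\boldsymbol\gamma^{(t+1)},\boldsymbol\gamma^{(t)})\le h_{\boldsymbol w}(\boldsymbol\gamma,\boldsymbol\gamma^{(t)})\qquad\text{for all }\boldsymbol w\in\Delta,\ \boldsymbol\gamma\in\mathbb R_+^J.\tag{7}
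$$

We call $\{\boldsymbol\gamma^{(t)}\}_{t\ge0}$ an *MM sequence*. The starting point $\boldsymbol\gamma^{(0)}\in\mathbb R_+^J$ is arbitrary, and ties between optimal weights may be broken in any way. As in the theorem of FMM, the vector $\boldsymbol r$ is taken to be computed exactly.

## 3 Convergence by Comparison of Weights

We first bound the error of the surrogate for arbitrary weights. We then combine this bound with (7) and deduce convergence.

### 3.1 Bounding the Surrogate

An MM algorithm descends because its surrogate lies above the objective. To show that it converges, we also need to know that the surrogate does not lie far above it. The following lemma, proved in supplementary Section A, supplies both facts.

**Lemma 3.1** (Two-Sided Bound). *The function $g$ is convex on $\mathbb R_+^J$. For all $\boldsymbol\gamma,\widetilde{\boldsymbol\gamma}\in\mathbb R_+^J$ and $\boldsymbol w\in\Delta$,*

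$$
g(\boldsymbol\gamma)\le h_{\boldsymbol w}(\boldsymbol\gamma,\widetilde{\boldsymbol\gamma})\le g(\boldsymbol\gamma)+E,\qquad E:=\sum_j\frac{\tau_j^2(\gamma_j-\widetilde\gamma_j)^2}{\gamma_j+w_j}.\tag{8}
$$

### 3.2 Competing Weights

On the right of (7) we are free to choose $\boldsymbol w$ after choosing $\boldsymbol\gamma$. Taking $w_j$ proportional to $|\gamma_j-\gamma_j^{(t)}|$ removes the weights from the problem.

**Corollary 3.1** (One-Step Inequality). *Every MM sequence satisfies*

$$
g(\boldsymbol\gamma^{(t+1)})\le g(\boldsymbol\gamma)+\|\boldsymbol y\|^2\,\|\boldsymbol\gamma-\boldsymbol\gamma^{(t)}\|_1^2\qquad\text{for all }\boldsymbol\gamma\in\mathbb R_+^J,\ t\ge0.\tag{9}
$$

The $\ell_1$ norm plays the same role in the analysis of greedy coordinate descent (Nutini et al., 2015; Stich et al., 2017). Inequality (9) thus gives a quantitative form to the analogy with greedy methods drawn in FMM.

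### 3.3 Convergence and Uniqueness

We can now state the main result, whose proof is in supplementary Section A. Its last sentence is Theorem 3.2 of FMM.

**Theorem 3.1** (MM Convergence). *For any MM sequence, with $R:=g(\boldsymbol\gamma^{(0)})/a$,*

$$
g(\boldsymbol\gamma^{(t)})-g^*\le\frac{16R^2\|\boldsymbol y\|^2}{t+1},\qquad t\ge1.\tag{10}
$$

*If (3) has a unique solution $\widehat{\boldsymbol\gamma}$, then $\boldsymbol\gamma^{(t)}\to\widehat{\boldsymbol\gamma}$.*

For the usual start $\boldsymbol\gamma^{(0)}=\mathbf 0$ we have $R=\|\boldsymbol y\|^2/a$. The constant in (10) then depends on neither the number of groups nor the correlations between them.

With one further tool, the error bound of Hoffman (1952), the uniqueness hypothesis can be removed. The next two results are proved in supplementary Sections B and C, and are not used for Theorem 3.1.

**Theorem 3.2** (Linear Convergence Without Uniqueness). *For any MM sequence there are a solution $\boldsymbol\gamma^{(\infty)}$ of (3) and constants $C<\infty$ and $q\in(0,1)$ such that $\|\boldsymbol\gamma^{(t)}-\boldsymbol\gamma^{(\infty)}\|_1\le Cq^t$ for all $t\ge0$.*

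**Corollary 3.2** (Group Lasso Coefficients). *The vectors $\boldsymbol\theta^{(t)}$ with blocks $\boldsymbol\theta_j^{(t)}:=\gamma_j^{(t)}\mathbf Z_j^\top\mathbf G(\boldsymbol\gamma^{(t)})\boldsymbol y$ converge to a minimizer of (1).*

## 4 Comparison with the Original Proof

### 4.1 Steps That Are Removed

The proof in FMM (Section F) begins with three lemmas, on coercivity, on the fixed points of $\widehat M$, and on the vanishing of successive differences. It then invokes Ostrowski's theorem and checks the Karush-Kuhn-Tucker (KKT) conditions at each limit point. For the zero coordinates, this check uses the explicit solution of the weight problem (FMM, Section G). The majorization property comes from a matrix inequality of Zhou et al. (2019), and convexity from a computation of the Hessian (FMM, Section E).

Our proof keeps the coercivity bound (4). Convexity and majorization both come from writing $g$ as the maximum of a quadratic, and the remaining steps are not needed. In particular, we never compute the optimal weights, use the update formula (6), or differentiate $g$.

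### 4.2 Continuity of the MM Map

The proof of Lemma F.3 in FMM appeals to the continuity of $\widehat M$. That step needs further justification, because $\widehat M$ can be discontinuous even when (3) has a unique solution.

To see this, let $J=2$, let $\mathbf Z_1,\mathbf Z_2$ be orthonormal vectors, and take $\boldsymbol y=2\mathbf Z_1+2\mathbf Z_2$ and $\lambda=1/n$. Then $g(\boldsymbol\gamma)=\sum_j[4/(1+\gamma_j)+\gamma_j]$ has the unique minimizer $(1,1)$. For $\widetilde{\boldsymbol\gamma}\in[0,1)^2$ we have $\tau_j=2/(1+\widetilde\gamma_j)>1$, and substituting (6) into (5) gives

$$
\min_{\boldsymbol\gamma\in\mathbb R_+^2}h_{\boldsymbol w}(\boldsymbol\gamma,\widetilde{\boldsymbol\gamma})=\|\boldsymbol r\|^2+2\sum_j\widetilde\gamma_j\tau_j-\sum_jw_j(\tau_j-1)^2.
$$

All the weight therefore goes to the smaller coordinate of $\widetilde{\boldsymbol\gamma}$. For $0<\epsilon<1$,

$$
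\widehat M(\epsilon,0)=\Big(\frac{2\epsilon}{1+\epsilon},\,1\Big),\qquad\widehat M(0,\epsilon)=\Big(1,\,\frac{2\epsilon}{1+\epsilon}\Big).
$$

The limits as $\epsilon\downarrow0$ differ, so no tie-breaking rule makes $\widehat M$ continuous at $\mathbf 0$. Our argument does not use continuity of $\widehat M$, and so confirms the theorem as stated in FMM.

## 5 Conclusions

In this paper, we derived the global convergence of the auxiliary MM algorithm from the single inequality (9). The proof uses only the optimality of the weights, and it gives an explicit rate at no extra cost. We also showed that the iterates converge linearly whether or not the solution is unique.

Like the original theorem, these results concern exact iterations. They do not cover the truncated conjugate gradient solves used in practice. The factor $q$ in Theorem 3.2 also depends on a Hoffman constant, which we have not estimated.

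## References

Bach, F., Jenatton, R., Mairal, J., and Obozinski, G. (2012). Optimization with sparsity-inducing penalties. *Foundations and Trends in Machine Learning*, 4(1):1–106.

Breheny, P. and Huang, J. (2015). Group descent algorithms for nonconvex penalized linear and logistic regression models with grouped predictors. *Statistics and Computing*, 25:173–187.

FMM. *A Fast MM Algorithm for Group Lasso*. Manuscript with supplementary materials.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265.

Hunter, D. R. and Lange, K. (2004). A tutorial on MM algorithms. *The American Statistician*, 58(1):30–37.

Jaggi, M. (2013). Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *International Conference on Machine Learning*.

Luo, Z.-Q. and Tseng, P. (1992). On the linear convergence of descent methods for convex essentially smooth minimization. *SIAM Journal on Control and Optimization*, 30(2):408–425.

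Mairal, J. (2013). Optimization with first-order surrogate functions. In *International Conference on Machine Learning*. arXiv:1305.3120.

Necoara, I., Nesterov, Y., and Glineur, F. (2019). Linear convergence of first order methods for non-strongly convex optimization. *Mathematical Programming*, 175:69–107.

Nesterov, Y. (2013). Gradient methods for minimizing composite functions. *Mathematical Programming*, 140(1):125–161.

Nutini, J., Schmidt, M., Laradji, I., Friedlander, M., and Koepke, H. (2015). Coordinate descent converges faster with the Gauss-Southwell rule than random selection. In *International Conference on Machine Learning*.

Poon, C. and Peyré, G. (2021). Smooth bilevel programming for sparse regularization. In *Advances in Neural Information Processing Systems*. arXiv:2106.01429.

Razaviyayn, M., Hong, M., and Luo, Z.-Q. (2013). A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM Journal on Optimization*, 23(2):1126–1153. arXiv:1209.2385.

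Simon, N. and Tibshirani, R. (2012). Standardization and the group lasso penalty. *Statistica Sinica*, 22(3):983–1001.

Stich, S. U., Raj, A., and Jaggi, M. (2017). Approximate steepest coordinate descent. In *International Conference on Machine Learning*. arXiv:1706.08427.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society: Series B*, 68(1):49–67.

Zhou, H., Hu, L., Zhou, J., and Lange, K. (2019). MM algorithms for variance components models. *Journal of Computational and Graphical Statistics*, 28(2):350–361.

# Supplementary Materials

## A Proof of Convergence

Sphering gives $\|\mathbf Z_j^\top\boldsymbol v\|\le\|\boldsymbol v\|$ for every $\boldsymbol v\in\mathbb R^n$. Completing the square gives

$$
g(\boldsymbol\gamma)=\max_{\boldsymbol u\in\mathbb R^n}\ell(\boldsymbol\gamma,\boldsymbol u),\qquad\ell(\boldsymbol\gamma,\boldsymbol u):=2\boldsymbol y^\top\boldsymbol u-\boldsymbol u^\top\mathbf G^{-1}(\boldsymbol\gamma)\boldsymbol u+\sum_j\alpha_j^2\gamma_j,\tag{A.1}
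$$

with the maximum at $\boldsymbol u=\mathbf G(\boldsymbol\gamma)\boldsymbol y$. This dual form of ridge regression is standard in work on the group lasso (Bach et al., 2012; Poon and Peyré, 2021).

*Proof of Lemma 3.1.* Since $\ell$ is affine in $\boldsymbol\gamma$, (A.1) shows that $g$ is convex.

Put $\boldsymbol d:=\boldsymbol\gamma-\widetilde{\boldsymbol\gamma}$. If some $j$ has $\gamma_j+w_j=0$ and $\tau_j\widetilde\gamma_j>0$, then $h_{\boldsymbol w}=E=\infty$ and (8) is trivial. Otherwise $\tau_j\widetilde\gamma_j=\tau_jd_j=0$ whenever $\gamma_j+w_j=0$, and the calculations below hold with $0/0=0$.

Expanding $(\widetilde\gamma_j+w_j)^2=\big((\gamma_j+w_j)-d_j\big)^2$ in (5), and then using $\boldsymbol y^\top\boldsymbol r=\boldsymbol r^\top\mathbf G^{-1}(\widetilde{\boldsymbol\gamma})\boldsymbol r=\|\boldsymbol r\|^2+\sum_j\widetilde\gamma_j\tau_j^2$, we obtain

$$
h_{\boldsymbol w}(\boldsymbol\gamma,\widetilde{\boldsymbol\gamma})=\|\boldsymbol r\|^2+\sum_j\big[(2\widetilde\gamma_j-\gamma_j)\tau_j^2+\alpha_j^2\gamma_j\big]+E=\ell(\boldsymbol\gamma,\boldsymbol r)+E.\tag{A.2}
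$$

As $\ell(\boldsymbol\gamma,\boldsymbol r)\le g(\boldsymbol\gamma)$, this proves the right inequality in (8).

For the left inequality, take any $\boldsymbol v\in\mathbb R^n$ and put $x_j:=\|\mathbf Z_j^\top\boldsymbol v\|$. Since $\boldsymbol y-\mathbf G^{-1}(\boldsymbol\gamma)\boldsymbol r=-\sum_jd_j\mathbf Z_j\mathbf Z_j^\top\boldsymbol r$ and $\|\boldsymbol v\|^2\ge\sum_jw_jx_j^2$,

$$
\begin{aligned}
\ell(\boldsymbol\gamma,\boldsymbol r+\boldsymbol v)-\ell(\boldsymbol\gamma,\boldsymbol r)&=-2\sum_jd_j(\mathbf Z_j^\top\boldsymbol v)^\top\mathbf Z_j^\top\boldsymbol r-\|\boldsymbol v\|^2-\sum_j\gamma_jx_j^2\\
&\le\sum_j\big[2\tau_j|d_j|x_j-(\gamma_j+w_j)x_j^2\big]\le E.
\end{aligned}
$$

The last step maximizes each scalar quadratic in $x_j$. Maximizing over $\boldsymbol v$ now gives $g(\boldsymbol\gamma)\le\ell(\boldsymbol\gamma,\boldsymbol r)+E=h_{\boldsymbol w}(\boldsymbol\gamma,\widetilde{\boldsymbol\gamma})$. □

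*Proof of Corollary 3.1.* Let $\widetilde{\boldsymbol\gamma}=\boldsymbol\gamma^{(t)}$ and $\boldsymbol d=\boldsymbol\gamma-\boldsymbol\gamma^{(t)}$. Choose $w_j=|d_j|/\|\boldsymbol d\|_1$, or any $\boldsymbol w\in\Delta$ if $\boldsymbol d=\mathbf 0$. Because $\mathbf 0\prec\mathbf G(\widetilde{\boldsymbol\gamma})\preceq\mathbf I$, we have $\tau_j\le\|\boldsymbol r\|\le\|\boldsymbol y\|$, and hence $E\le\|\boldsymbol y\|^2\|\boldsymbol d\|_1^2$. By (7) and (8),

$$
g(\boldsymbol\gamma^{(t+1)})\le h_{\widehat{\boldsymbol w}}(\boldsymbol\gamma^{(t+1)},\boldsymbol\gamma^{(t)})\le h_{\boldsymbol w}(\boldsymbol\gamma,\boldsymbol\gamma^{(t)})\le g(\boldsymbol\gamma)+\|\boldsymbol y\|^2\|\boldsymbol d\|_1^2.\qquad\square
$$

*Proof of Theorem 3.1.* Let $\widehat{\boldsymbol\gamma}$ be any solution of (3), and put $e_t:=g(\boldsymbol\gamma^{(t)})-g^*$. Taking $\boldsymbol\gamma=\boldsymbol\gamma^{(t)}$ in (9) shows that $e_t$ is non-increasing. Hence $\|\boldsymbol\gamma^{(t)}\|_1\le R$ and $\|\widehat{\boldsymbol\gamma}\|_1\le R$ by (4).

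Next take $\boldsymbol\gamma=(1-s)\boldsymbol\gamma^{(t)}+s\widehat{\boldsymbol\gamma}$ in (9). By convexity,

$$
e_{t+1}\le(1-s)e_t+s^2\|\boldsymbol y\|^2\|\widehat{\boldsymbol\gamma}-\boldsymbol\gamma^{(t)}\|_1^2,\qquad0\le s\le1.\tag{A.3}
$$

The choice $s=2/(t+2)$, familiar from the Frank-Wolfe method (Jaggi, 2013), yields

$$
(t+1)(t+2)\,e_{t+1}\le t(t+1)\,e_t+16R^2\|\boldsymbol y\|^2,
$$

which telescopes to (10). By continuity of $g$, every limit point of the bounded sequence $\{\boldsymbol\gamma^{(t)}\}$ therefore solves (3). If the solution is unique, the sequence converges to it. □

## B Proof of Linear Convergence

We keep the notation $e_t$ and $R$, and write $\mathcal S$ for the solution set of (3). We use the following form of the bound of Hoffman (1952): *if $\mathcal P=\{\boldsymbol x:\mathbf A\boldsymbol x\le\boldsymbol c\}$ is a non-empty polyhedron, there is $H<\infty$ such that*

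$$
\min_{\boldsymbol z\in\mathcal P}\|\boldsymbol x-\boldsymbol z\|_1\le H\,\big\|[\mathbf A\boldsymbol x-\boldsymbol c]_+\big\|_\infty\quad\text{for all }\boldsymbol x.
$$

Deriving linear rates from this bound is a well-established method (Luo and Tseng, 1992; Necoara et al., 2019). Two lemmas adapt it to our setting.

**Lemma B.1** (Quadratic Growth). *There is $\kappa<\infty$ such that $\min_{\boldsymbol z\in\mathcal S}\|\boldsymbol\gamma^{(t)}-\boldsymbol z\|_1^2\le\kappa e_t$ for all $t$.*

*Proof.* Fix $\widehat{\boldsymbol\gamma}\in\mathcal S$ and put $\widehat{\boldsymbol r}:=\mathbf G(\widehat{\boldsymbol\gamma})\boldsymbol y$. The maps

$$
\phi(\boldsymbol\gamma):=\ell(\boldsymbol\gamma,\widehat{\boldsymbol r})-g^*,\qquad\boldsymbol\psi(\boldsymbol\gamma):=\boldsymbol y-\mathbf G^{-1}(\boldsymbol\gamma)\widehat{\boldsymbol r}
$$

are affine and vanish at $\widehat{\boldsymbol\gamma}$. Completing the square in (A.1) gives

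$$
g(\boldsymbol\gamma)-g^*=\phi(\boldsymbol\gamma)+\boldsymbol\psi(\boldsymbol\gamma)^\top\mathbf G(\boldsymbol\gamma)\boldsymbol\psi(\boldsymbol\gamma),\qquad\boldsymbol\gamma\in\mathbb R_+^J.\tag{B.1}
$$

Evaluating (B.1) at $\widehat{\boldsymbol\gamma}+s(\boldsymbol\gamma-\widehat{\boldsymbol\gamma})$ gives $0\le s\phi(\boldsymbol\gamma)+s^2\|\boldsymbol\psi(\boldsymbol\gamma)\|^2$ for $0<s\le1$. Dividing by $s$ and letting $s\downarrow0$ shows that $\phi\ge0$ on $\mathbb R_+^J$. Both terms on the right of (B.1) are thus non-negative, and

$$
\mathcal S=\{\boldsymbol\gamma:\boldsymbol\gamma\ge\mathbf 0,\ \phi(\boldsymbol\gamma)\le0,\ \boldsymbol\psi(\boldsymbol\gamma)=\mathbf 0\}
$$

is a polyhedron. Since $\mathbf G(\boldsymbol\gamma^{(t)})\succeq(1+R)^{-1}\mathbf I$, identity (B.1) also gives

$$
\phi(\boldsymbol\gamma^{(t)})^2\le e_t^2\le e_0e_t,\qquad\|\boldsymbol\psi(\boldsymbol\gamma^{(t)})\|^2\le(1+R)e_t.
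$$

Hoffman's bound proves the claim with $\kappa=H^2\max(e_0,1+R)$. □

**Lemma B.2** (Step Length). *For all $t$, we have $a\|\boldsymbol\gamma^{(t+1)}-\boldsymbol\gamma^{(t)}\|_1^2\le(1+R)(e_t-e_{t+1})$.*

*Proof.* Let $\widetilde{\boldsymbol\gamma}=\boldsymbol\gamma^{(t)}$, $\boldsymbol d=\boldsymbol\gamma^{(t+1)}-\boldsymbol\gamma^{(t)}$ and $b_j:=\widetilde\gamma_j+\widehat w_j$. By (8), (A.2) and $\ell(\widetilde{\boldsymbol\gamma},\boldsymbol r)=g(\widetilde{\boldsymbol\gamma})$,

$$
e_t-e_{t+1}\ge g(\widetilde{\boldsymbol\gamma})-h_{\widehat{\boldsymbol w}}(\boldsymbol\gamma^{(t+1)},\widetilde{\boldsymbol\gamma})=\sum_{j:d_j\ne0}D_j,\qquad D_j:=(\tau_j^2-\alpha_j^2)d_j-\frac{\tau_j^2d_j^2}{b_j+d_j}.
$$

Fix $j$ with $d_j\ne0$. By (6), we have $b_j>0$ and $\tau_j\le\alpha_j(b_j+d_j)/b_j$. Equality holds unless $\gamma_j^{(t+1)}=0$, in which case $d_j<0$. In both cases $d_j\tau_j^2\ge d_j\alpha_j^2(b_j+d_j)^2/b_j^2$. If $b_j+d_j>0$, it follows that

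$$
D_j=\frac{b_jd_j\tau_j^2}{b_j+d_j}-\alpha_j^2d_j\ge\frac{\alpha_j^2d_j^2}{b_j}.
$$

If $b_j+d_j=0$, then $\tau_j=0$ and $D_j=\alpha_j^2b_j=\alpha_j^2d_j^2/b_j$. Finally, $\sum_jb_j\le1+R$, so the Cauchy-Schwarz inequality gives

$$
a\|\boldsymbol d\|_1^2\le(1+R)\sum_{j:d_j\ne0}\frac{\alpha_j^2d_j^2}{b_j}\le(1+R)(e_t-e_{t+1}).\qquad\square
$$

*Proof of Theorem 3.2.* In (A.3), let $\widehat{\boldsymbol\gamma}$ be a point of $\mathcal S$ nearest to $\boldsymbol\gamma^{(t)}$ in the $\ell_1$ norm, and let $s=1/(2+2\kappa\|\boldsymbol y\|^2)$. By Lemma B.1,

$$
e_{t+1}\le\big(1-s+s^2\kappa\|\boldsymbol y\|^2\big)e_t\le(1-s/2)e_t.
$$

Thus $e_t\le e_0q^{2t}$ with $q:=\sqrt{1-s/2}$, and Lemma B.2 gives

$$
\|\boldsymbol\gamma^{(t+1)}-\boldsymbol\gamma^{(t)}\|_1\le q^t\sqrt{(1+R)e_0/a}.
$$

Summing the geometric series shows that $\boldsymbol\gamma^{(t)}$ has a limit $\boldsymbol\gamma^{(\infty)}$, and that the stated bound holds with $C=(1-q)^{-1}\sqrt{(1+R)e_0/a}$. Since $e_t\to0$, the limit lies in $\mathcal S$. □

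## C Proof of Convergence of the Coefficients

The passage from (3) back to (1) is due to FMM (Corollary 3.1). We include the calculation for completeness.

*Proof of Corollary 3.2.* Write $\widehat{\boldsymbol\gamma}=\boldsymbol\gamma^{(\infty)}$ and $\widehat{\boldsymbol r}=\mathbf G(\widehat{\boldsymbol\gamma})\boldsymbol y$. By continuity, $\boldsymbol\theta_j^{(t)}\to\widehat{\boldsymbol\theta}_j:=\widehat\gamma_j\mathbf Z_j^\top\widehat{\boldsymbol r}$. The proof of Lemma B.1 shows that

$$
\phi(\boldsymbol\gamma)=\sum_j\big(\alpha_j^2-\|\mathbf Z_j^\top\widehat{\boldsymbol r}\|^2\big)(\gamma_j-\widehat\gamma_j)\ge0\quad\text{on }\mathbb R_+^J.
$$

Hence $\|\mathbf Z_j^\top\widehat{\boldsymbol r}\|\le\alpha_j$, with equality when $\widehat\gamma_j>0$. This means that $\mathbf Z_j^\top\widehat{\boldsymbol r}$ is a subgradient of $\alpha_j\|\cdot\|$ at $\widehat{\boldsymbol\theta}_j$. Moreover, the equation $\mathbf G^{-1}(\widehat{\boldsymbol\gamma})\widehat{\boldsymbol r}=\boldsymbol y$ reads $\widehat{\boldsymbol r}=\boldsymbol y-\sum_j\mathbf Z_j\widehat{\boldsymbol\theta}_j$. Therefore $\mathbf 0\in\partial f(\widehat{\boldsymbol\theta})$, and $\widehat{\boldsymbol\theta}$ minimizes the convex function $f$. □
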